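\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,xspace,cite}
\newcommand{\fedmega}{\textsc{FedMega}\xspace}
\newcommand{\fedavg}{\textsc{FedAvg}\xspace}
\newcommand{\bz}{\bm z}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bw}{\bm w}
\newcommand{\Ex}{\mathbb E}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{Rem}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Satellite Federated Edge Learning: Optimal Learning-Rate Schedules and Tight Round Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated edge learning over low-earth-orbit constellations is limited by the number of exchanges with the ground. The \fedmega algorithm of Shi \emph{et al.} saves such exchanges by averaging models inside each orbit. It permits a different learning rate at every step, but its convergence theorem covers only a small constant rate. This paper determines, up to absolute constants, how many global rounds \fedmega needs on smooth non-convex losses when the rates are chosen in the best possible way. Under the original assumptions, we first prove a sharper upper bound. At fixed accuracy, its dependence on the inter-orbit dissimilarity factor $\alpha$ drops from $\sqrt\alpha$ to $\alpha^{1/4}$, and the intra-orbit dissimilarities enter through a truncated mean instead of a root mean square. We then prove a matching lower bound for every nonnegative schedule, including arbitrarily large, random, adaptive, and orbit-dependent rates. The lower bound applies when the orbits share one intra-orbit dissimilarity bound and the target accuracy is finer than a single orbit can resolve in one round. It shows that one of three explicit schedules is always optimal, and it quantifies how far the ground server must extrapolate to remove the cost of model drift.
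\end{abstract}

\section{Introduction}

Low-earth-orbit (LEO) constellations collect more imagery than their ground links can carry, which makes on-board training attractive. In federated edge learning (FEEL), each satellite runs stochastic gradient descent (SGD) on its own data, and a ground parameter server (PS) averages the resulting models, as in \fedavg \cite{mcmahan}. Ground contacts are short and rare, whereas the laser links within an orbit are fast and permanent. The \fedmega algorithm of Shi \emph{et al.} \cite{shi} is built on this asymmetry. Each satellite makes $E$ local updates, each orbit then averages its models, and the PS takes part only after $T$ such intra-orbit rounds. The main cost is the number $R$ of global rounds.

\subsection{Challenges and Related Works}

\subsubsection{Challenges in Choosing Learning Rates}
Between aggregations, the models drift apart because of data heterogeneity and sampling noise. For a constant learning rate, the known analyses pay for this drift with order $\epsilon^{-3}$ rounds to reach gradient norm $\epsilon$. One may hope to avoid this cost by warm-up, decay, occasional long steps, or feedback from the observed models. Settling the question requires an argument that treats all such rules at once.

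\subsubsection{Recent Studies on Upper Bounds}
The non-convex guarantee for \fedmega is \cite[Theorem 1]{shi}. The closest other result is the bound of Wang \emph{et al.} \cite{wang} for hierarchical SGD, whose single-level counterpart appears in \cite{koloskova}. Luo \emph{et al.} \cite{luo} obtained faster single-level rates under additional assumptions such as weak convexity. Drift can also be reduced by changing the algorithm, through control variates \cite{scaffold,mtgc} or a separate server learning rate \cite{scaffold,woodworth,fradin}.

\subsubsection{Recent Studies on Lower Bounds}
For \fedavg with a constant rate, lower bounds on convex losses were developed in \cite{woodworth,glasgow,patel26}. The strongly convex example in \cite{scaffold} allows the rate to change between rounds. Sharp constant-rate bounds for a drift-corrected method were given in \cite{tovmasyan}. For non-convex losses, algorithm-independent lower bounds were proved in \cite{carmon,arjevani,patel22}, and general schedules for serial SGD were treated in \cite{drori}.

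\subsubsection{Limitations of Existing Studies}
Algorithm-independent bounds cannot capture the cost of drift, because they also apply to mini-batch SGD, which has none. Constant-rate bounds say nothing about schedules. To our knowledge, the best rate attainable by scheduling on non-convex losses was unknown even for \fedavg.

\subsection{Contributions}
Our results are as follows.
\begin{enumerate}
\item We sharpen the convergence theorem of \fedmega under its own assumptions (Theorem~\ref{thm:upper} and Corollary~\ref{cor:rounds}). The new bound improves polynomially on the known dependence on both levels of dissimilarity, and it allows each orbit its own schedule.
\item We prove a matching lower bound for all nonnegative schedules, including adaptive ones of any magnitude (Theorem~\ref{thm:lower}). It covers every output in the linear span of the computed models and every bound on the ground learning rate.
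\item We show that, for learning rates within the stable range of gradient descent, one fixed problem with i.i.d.\ sampling is hard for all adaptive rules simultaneously (Theorem~\ref{thm:iid}).
\end{enumerate}

Several tools are borrowed. The upper bound follows the round-by-round analysis of \cite{scaffold}, uses Ekeland's variational principle \cite{ekeland}, and handles terms proportional to the optimality gap as in \cite{khaled,huang}. The lower bound uses a chain of coordinates that are revealed one at a time \cite{carmon}, random erasure of the next coordinate \cite{arjevani}, and noise in previously unused directions \cite{drori}. The new ingredient is a gate that hides the next coordinate from any satellite that has drifted. It turns an arbitrary schedule into a counting problem.

\subsection{Organization and Notations}
Section~\ref{sec:model} describes the model, Section~\ref{sec:design} introduces the schedules, and Section~\ref{sec:analysis} states the results. All proofs are in the Appendix.

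\emph{Notations:} Vectors are bold and $\|\cdot\|$ is the Euclidean norm. The indices $r<R$, $t<T$, and $e<E$ count global rounds, intra-orbit rounds, and local updates, starting from zero. The symbols $\mathcal O$, $\Omega$, and $\Theta$ hide absolute constants only.

\section{System Model}\label{sec:model}

\subsection{FEEL over an LEO Constellation}
There are $M$ orbits with $K_0$ satellites each, and $K=MK_0$. Satellite $k$ of orbit $m$ has a loss $F_{m,k}:\mathbb R^d\to\mathbb R$. With equal weights, as in the analysis of \cite{shi}, the orbit and global losses are
\[
F_m=\frac1{K_0}\sum_{k=1}^{K_0}F_{m,k},\qquad F=\frac1M\sum_{m=1}^MF_m .
\]

\subsection{\fedmega with General Learning Rates}
Global round $r$ starts with the model $\bar\bz^r$ on all satellites. A local update, also called a step, is
\[
\bz_{m,k}^{r,t,e+1}=\bz_{m,k}^{r,t,e}-\eta_m^{r,t,e}\bm g_{m,k}^{r,t,e},
\]
where $\bm g_{m,k}^{r,t,e}$ is a stochastic gradient of $F_{m,k}$ at $\bz_{m,k}^{r,t,e}$. After $E$ steps, each orbit averages its models:
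\[
\bz_{m,k}^{r,t+1,0}=\frac1{K_0}\sum_{k'}\bz_{m,k'}^{r,t,E}.
\]
Write $\bar\bz^{r,t}=\frac1K\sum_{m,k}\bz_{m,k}^{r,t,0}$. After $T$ intra-orbit rounds, the PS sets
\[
\bar\bz^{r+1}=\bar\bz^r+\Gamma_r(\bar\bz^{r,T}-\bar\bz^r),\qquad 0\le\Gamma_r\le\Gamma,
\]
where $\Gamma\ge1$ is a given bound on the ground learning rate. The algorithm of \cite{shi} is the case $\Gamma_r=\Gamma=1$ with rates that do not depend on $m$.

A \emph{policy} chooses the numbers $\eta_m^{r,t,e}\ge0$ and $\Gamma_r$. Each $\eta_m^{r,t,e}$ must be fixed before the gradients of that step are drawn. Apart from this, a policy may use randomness, the entire past of the constellation, and knowledge of the losses.

\section{Learning-Rate Schedule Design}\label{sec:design}

\subsection{Design Principles}
Let $S$ be the sum of an orbit's learning rates over one global round. We give all orbits the same $S$, so that their losses carry equal weight. Spreading $S$ over many steps averages out more noise, but later gradients are then evaluated at models that have drifted. Concentrating $S$ just before an aggregation avoids that drift.

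\subsection{Proposed Schedules}
Each orbit $m$ selects a mode $\pi_m\in\{1,2,3\}$ and uses it in every global round.
\begin{enumerate}
\item \emph{One step per global round:} $\eta_m^{r,T-1,E-1}=S$, and all other rates are zero.
\item \emph{One step per intra-orbit round:} $\eta_m^{r,t,E-1}=S/T$, and all other rates are zero.
\item \emph{Constant rate:} $\eta_m^{r,t,e}=S/(ET)$.
\end{enumerate}
The numbers of nonzero steps are $N_1=1$, $N_2=T$, and $N_3=ET$. The drift caused by noise and intra-orbit heterogeneity will be measured by
\[
\nu_{m,1}=0,\qquad \nu_{m,2}=\frac{\sigma}{\sqrt{K_0T}},\qquad
\nu_{m,3}=\frac{\sigma}{\sqrt{K_0ET}}+\frac{\delta_m}{T}+\frac{\sigma}{T\sqrt E},
\]
where $\sigma$ and $\delta_m$ are defined next.

\section{Convergence Analysis}\label{sec:analysis}

We use the five assumptions of \cite{shi}.

\begin{ass}\label{a1}
$F\ge F^{\inf}$ everywhere, and $F(\bar\bz^0)-F^{\inf}\le\Delta$.
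\end{ass}

\begin{ass}[Smoothness]\label{a2}
Every $\nabla F_{m,k}$ is $L$-Lipschitz.
\end{ass}

\begin{ass}[Gradient Noise]\label{a3}
Given the past, including the current learning rates, the stochastic gradients of a step are independent across satellites. Each is unbiased with variance at most $\sigma^2$.
\end{ass}

\begin{ass}[Intra-orbit Dissimilarity]\label{a4}
$\frac1{K_0}\sum_k\|\nabla F_{m,k}(\bz)-\nabla F_m(\bz)\|^2\le\delta_m^2$ for all $m$ and $\bz$.
\end{ass}

\begin{ass}[Inter-orbit Dissimilarity]\label{a5}
For some $\alpha\ge1$ and $\beta\ge0$, we have $\frac1M\sum_m\|\nabla F_m(\bz)\|^2\le\beta+\alpha\|\nabla F(\bz)\|^2$ for all $\bz$.
\end{ass}

Assumption~\ref{a3} spells out the independence that is implicit in the term $\sigma^2/K$ of \cite{shi}. We also keep the performance measure of that paper,
\[
\mathcal G_R=\frac1{RT}\sum_{r=0}^{R-1}\sum_{t=0}^{T-1}\Ex\|\nabla F(\bar\bz^{r,t})\|^2 .
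\]

\subsection{Upper Bound}

\begin{thm}[Convergence of \fedmega]\label{thm:upper}
Suppose that Assumptions~\ref{a1}--\ref{a5} hold. Use any modes $\pi_m$, set $\Gamma_r=\Gamma$, and choose $S>0$ with
\begin{equation}\label{eq:step}
L\Gamma S\le\frac18,\qquad 64L^2S^2\min\big\{\alpha-1,\ L\Gamma SR\sqrt{\alpha-1}\big\}\le1 .
\end{equation}
Then
\begin{equation}\label{eq:upper}
\mathcal G_R\le\frac{20\Delta}{\Gamma SR}+\frac{30L\Gamma S\sigma^2}{KM}\sum_{m=1}^M\frac1{N_{\pi_m}}
+160L^2S^2\beta+80L^2S^2\Big(\frac1M\sum_{m=1}^M\nu_{m,\pi_m}\Big)^2 .
\end{equation}
The same bound holds for $\frac1R\sum_{r<R}\Ex\|\nabla F(\bar\bz^r)\|^2$. If all orbits use mode 1, the second condition in \eqref{eq:step} and the term with $\beta$ can be dropped.
\end{thm}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The first two terms in \eqref{eq:upper} come from the initial gap and the noise in the global update. The third comes from inter-orbit heterogeneity. The fourth collects the remaining drift, averaged over the orbits \emph{before} squaring. For $\Gamma=1$ and $\alpha\ge2$, condition \eqref{eq:step} admits $LS$ of order $\max\{\alpha^{-1/2},\alpha^{-1/6}R^{-1/3}\}$, whereas \cite{shi} requires order $\alpha^{-1/2}$.

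For a target accuracy $\epsilon>0$, define the effective inter-orbit dissimilarity $\zeta\ge0$ by
\[
\zeta^2=\beta+\min\big\{(\alpha-1)\epsilon^2,\ \sqrt{\alpha-1}\,L\Delta\big\}.
\]
Define the costs of the three modes by
\[
A_{m,1}=\frac{\sigma^2}{K\epsilon^2},\qquad
A_{m,\pi}=\frac{\sigma^2}{KN_\pi\epsilon^2}+\frac{\zeta+\nu_{m,\pi}}{\Gamma\epsilon}\quad(\pi=2,3),
\]
and put
\begin{equation}\label{eq:Rstar}
A=\frac1M\sum_{m=1}^M\min_{\pi}A_{m,\pi},\qquad R^\star=\frac{L\Delta}{\epsilon^2}(1+A).
\end{equation}

\begin{cor}[Round Complexity]\label{cor:rounds}
Let $\epsilon^2\le L\Delta$, let each orbit use its cheapest mode, and set $S=1/(100L\Gamma(1+A))$. Then $\mathcal G_R\le\epsilon^2$ for $R=\lceil6000R^\star\rceil$.
\end{cor}

\begin{Rem}[Comparison]
Let $\Gamma=1$, $M,K_0\ge2$, and $\bar\delta^2=\frac1M\sum_m\delta_m^2$. Tuning the bound of \cite[Theorem 1]{wang}, which concerns $\alpha=1$, and adding the cost $\sqrt\alpha$ of the learning-rate condition in \cite{shi} gives the benchmark
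\[
\frac{L\Delta}{\epsilon^2}\left[\sqrt\alpha+\frac{\sigma^2}{KET\epsilon^2}
+\frac1\epsilon\Big(\sqrt\beta+\frac{\sigma}{\sqrt{K_0ET}}+\frac{\bar\delta}T+\frac{\sigma}{T\sqrt E}\Big)\right].
\]
Up to a constant, $R^\star$ is never larger. Mode 3 alone replaces $\sqrt\alpha$ by $\min\{\sqrt\alpha,\alpha^{1/4}\sqrt{L\Delta}/\epsilon\}$. It also replaces $\bar\delta$ by $\frac1M\sum_m\delta_m$, which can be $\sqrt M$ times smaller. The choice of modes then truncates this mean: an orbit contributes at most $\sigma^2/(MK\epsilon^2)$ to $A$, however large its $\delta_m$ is. For $\alpha=1$, equal $\delta_m$, and mode 3, our upper bound has the same order as that of \cite{wang}.
\end{Rem}

\subsection{Lower Bounds}
We now let $\delta_m=\delta$ for all $m$. We assume $M\ge2$, and $K_0\ge2$ unless $\delta=0$.

\begin{thm}[Optimality among All Policies]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Suppose that
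\begin{equation}\label{eq:regime}
\epsilon\le c\min\Big\{\sqrt{L\Delta},\ \zeta+\frac{\sigma}{\sqrt{K_0ET}}\Big\},\qquad R\le cR^\star .
\end{equation}
Then there are a dimension $d$, losses, and gradient noise satisfying Assumptions~\ref{a1}--\ref{a5} such that, under every policy, the following holds with probability at least $1/2$. Every point $\bz$ in the linear span of the local and global models of the first $R$ rounds has $\|\nabla F(\bz)\|\ge2\epsilon$. In particular, $\mathcal G_R\ge2\epsilon^2$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Thus the optimal number of global rounds in this accuracy range is $\Theta(R^\star)$.

The losses in Theorem~\ref{thm:lower} do not depend on the policy, but the noise law at a step depends on whether the current rate exceeds a threshold. For a schedule fixed in advance, this is simply a law that varies with $(m,r,t,e)$. The next result removes this dependence.

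\begin{thm}[A Single Instance with I.I.D.\ Sampling]\label{thm:iid}
Let $\alpha=1$, and let \eqref{eq:regime} hold for a sufficiently small absolute constant $c$. There is an instance satisfying Assumptions~\ref{a1}--\ref{a5} in which each satellite's stochastic gradient is a fixed function of its model and an i.i.d.\ sample, and which has the following property. Under every policy with $\eta_m^{r,t,e}\le2/L$, with probability at least $1/2$, every convex combination $\bz$ of the points $\bar\bz^{r,t}$ and $\bar\bz^R$ has $\|\nabla F(\bz)\|\ge2\epsilon$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:iid}.
\end{proof}

\begin{Rem}[\fedavg]
For $K_0=T=1$ and $\delta=0$, the algorithm is \fedavg with $K$ clients, each using its own adaptive rates. In the accuracy range of \eqref{eq:regime}, its optimal round complexity is
\[
\Theta\left(\frac{L\Delta}{\epsilon^2}\left[1+\frac{\sigma^2}{KE\epsilon^2}+\min\Big\{\frac{\sigma^2}{K\epsilon^2},\ \frac{\zeta+\sigma/\sqrt E}{\Gamma\epsilon}\Big\}\right]\right).
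\]
This includes identical clients, for which $\zeta=0$.
\end{Rem}

\begin{Rem}[Linear Speedup]
Linear speedup means $R=\mathcal O(L\Delta\sigma^2/(KET\epsilon^4))$. We have $A\ge\min\{\sigma^2/(K\epsilon^2),\sqrt\beta/(\Gamma\epsilon)\}$. Hence, in the same accuracy range and once $ET$ exceeds a constant, linear speedup under any policy requires
\[
\Gamma=\Omega\Big(\frac{KET\sqrt\beta\,\epsilon}{\sigma^2}\Big),
\qquad\text{and therefore}\qquad
R=\Omega\Big(\frac{L\Delta\beta^2(KET)^3}{\Gamma^4\sigma^6}\Big).
\]
With plain averaging and $\beta>0$, the product $ET$ can thus grow only like $R^{1/3}/K$, rather than $R/K$ as suggested in \cite[Remark 2]{shi}. It is known that $\Gamma\to\infty$ recovers mini-batch SGD \cite{scaffold,woodworth}. Formula \eqref{eq:Rstar} gives the optimal order for every finite $\Gamma$.
\end{Rem}

\begin{Rem}[The Bound Printed in \cite{shi}]
The term containing $\bar\delta^2$ in \cite[Theorem 1]{shi} lacks a factor $E$, which is lost in the estimate of $T_4$ there. Take $M=K_0=T=2$, $\alpha=1$, $\beta=\epsilon^2/c^2$, $\delta=E\epsilon$, and $\sigma^2=E\epsilon^2$. With $\eta=\Theta(E^{-3/2}/L)$, the printed bound would give $\mathcal O(\sqrt E\,L\Delta/\epsilon^2)$ rounds. Theorem~\ref{thm:iid} shows that $\Omega(EL\Delta/\epsilon^2)$ are necessary. For this reason, our benchmark takes its drift terms from \cite{wang}.
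\end{Rem}

\section{Conclusion}
We sharpened the non-convex guarantee for \fedmega and showed that no learning-rate policy improves on it by more than a constant factor. The cost of drift can be exchanged for gradient noise, or reduced by extrapolation at the PS, but scheduling cannot remove it.

Some condition like \eqref{eq:regime} is necessary, since identical orbits with exact gradients need no ground contact. We have not proved optimality for unequal $\delta_m$. The lower bounds also leave out negative rates, rates that differ within an orbit, and rates that depend on the current sample, as in clipping.

\appendices

\section{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:rounds}}\label{app:upper}

\subsection{Preliminaries}
We abbreviate
\[
\gamma=\Gamma S,\qquad \bar\nu=\frac1M\sum_m\nu_{m,\pi_m},\qquad V=\frac{\sigma^2}{KM}\sum_m\frac1{N_{\pi_m}},
\]
and let $\omega(\bz)=(\frac1M\sum_m\|\nabla F_m(\bz)-\nabla F(\bz)\|^2)^{1/2}$. Assumption~\ref{a5} is equivalent to
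\begin{equation}\label{eq:omega}
\omega(\bz)^2\le\beta+(\alpha-1)\|\nabla F(\bz)\|^2 .
\end{equation}

\begin{lem}\label{lem:ekeland}
For all $\bz$, we have $\omega(\bz)^2\le2\beta+8\sqrt{\alpha-1}\,L\,(F(\bz)-F^{\inf})$.
\end{lem}
\begin{proof}
Centering is an orthogonal projection on $M$-tuples of vectors, so $\omega$ is $L$-Lipschitz. Fix $g>0$, and let $\bz'$ minimize the coercive function $F(\cdot)+g\|\cdot-\bz\|$. Then $\|\nabla F(\bz')\|\le g$ and $\|\bz'-\bz\|\le(F(\bz)-F^{\inf})/g$. Applying \eqref{eq:omega} at $\bz'$ gives
\[
\omega(\bz)\le\sqrt\beta+\sqrt{\alpha-1}\,g+L(F(\bz)-F^{\inf})/g .
\]
Take the infimum over $g$ and square.
\end{proof}

\subsection{Proof of the Theorem}
Condition on the past up to the start of round $r$. Write $\bz=\bar\bz^r$ and $G=\|\nabla F(\bz)\|$, and define
\[
D_m=\max_{t<T,\,e<E}\Big(\frac1{K_0}\sum_k\Ex\|\bz_{m,k}^{r,t,e}-\bz\|^2\Big)^{1/2},\qquad B=\frac LM\sum_mD_m .
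\]
In mode 1, $D_m=0$. In the other modes, split each stochastic gradient into
\[
\nabla F_m(\bz)+[\nabla F_{m,k}(\bz)-\nabla F_m(\bz)]+[\nabla F_{m,k}(\bz_{m,k}^{r,t,e})-\nabla F_{m,k}(\bz)]+\text{noise}.
\]
We bound the contribution of each part to $\bz_{m,k}^{r,t,e}-\bz$, in the norm that defines $D_m$.
\begin{itemize}
\item The first part contributes at most $S\|\nabla F_m(\bz)\|$.
\item The second cancels in completed intra-orbit rounds. In the current one, it contributes nothing in mode 2 and at most $S\delta_m/T$ in mode 3.
\item The third contributes at most $LSD_m$, by smoothness and Jensen's inequality.
\item Let $Q'$ and $Q''$ be the sums of squared rates used so far in the completed and the current intra-orbit rounds. By Assumption~\ref{a3}, the noise contributes at most $\sigma(Q'/K_0+Q'')^{1/2}$. In mode 2, $Q'\le S^2/T$ and $Q''=0$. In mode 3, $Q'\le S^2/(ET)$ and $Q''\le S^2/(ET^2)$.
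\end{itemize}
Thus $D_m\le S(\|\nabla F_m(\bz)\|+\nu_{m,\pi_m})+LSD_m$. Since $LS\le1/8$ and $\frac1M\sum_m\|\nabla F_m(\bz)\|\le G+\omega(\bz)$, we obtain
\begin{equation}\label{eq:B}
B\le\frac G7+\frac87LS(\omega(\bz)+\bar\nu),\qquad
B^2\le\frac{G^2}{16}+4L^2S^2(\omega(\bz)^2+\bar\nu^2).
\end{equation}

If $64L^2S^2(\alpha-1)\le1$, insert \eqref{eq:omega} into \eqref{eq:B} and set $\kappa=0$. Otherwise, insert Lemma~\ref{lem:ekeland} and set $\kappa=32\gamma L^3S^2\sqrt{\alpha-1}$. In both cases, $\kappa R\le1/2$ by \eqref{eq:step}, and
\begin{equation}\label{eq:X}
B^2\le\frac{G^2}8+X,\qquad X:=4L^2S^2(2\beta+\bar\nu^2)+\frac\kappa\gamma(F(\bz)-F^{\inf}).
\end{equation}
If all orbits use mode 1, then $B=0$ and we take $X=\kappa=0$ instead.

Intra-orbit averaging preserves the mean of all models, and every orbit has total rate $S$. Hence
\[
\bar\bz^{r+1}=\bz-\gamma(\nabla F(\bz)+\bm b+\bm n),
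\]
where $\bm b$ and $\bm n$ are the rate-weighted averages of the third parts and of the noises. They satisfy $\Ex\|\bm b\|^2\le B^2$, $\Ex\bm n=\bm 0$, and $\Ex\|\bm n\|^2\le V$. Therefore
\begin{align*}
\Ex F(\bar\bz^{r+1})-F(\bz)
&\le-\gamma G^2+\gamma GB+\tfrac32L\gamma^2(G^2+B^2+V)\\
&\overset{(a)}\le-\tfrac5{16}\gamma G^2+\tfrac{11}{16}\gamma B^2+\tfrac32L\gamma^2V\\
&\overset{(b)}\le-\tfrac\gamma{5}(G^2+B^2)+\gamma X+\tfrac32L\gamma^2V,
\end{align*}
where $(a)$ uses $2GB\le G^2+B^2$ and $L\gamma\le1/8$, and $(b)$ uses \eqref{eq:X}. Smoothness and Minkowski's inequality also give $\Ex\|\nabla F(\bar\bz^{r,t})\|^2\le2(G^2+B^2)$ for every $t<T$.

Now take full expectations. Put $\Delta_r=\Ex F(\bar\bz^r)-F^{\inf}$, $H_r=\max_{t<T}\Ex\|\nabla F(\bar\bz^{r,t})\|^2$, and $Y=4L^2S^2(2\beta+\bar\nu^2)+\frac32L\gamma V$. Then
\[
\Delta_{r+1}\le(1+\kappa)\Delta_r-\frac\gamma{10}H_r+\gamma Y .
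\]
Summing and using $\kappa R\le1/2$ first gives $\max_{r\le R}\Delta_r\le2(\Delta+\gamma RY)$. It then gives $\frac\gamma{10}\sum_{r<R}H_r\le2(\Delta+\gamma RY)$. This proves \eqref{eq:upper} for both averages. \hfill$\square$

\subsection{Proof of the Corollary}
By the choice of modes, $V\le A\epsilon^2$ and $\bar\nu\le\Gamma A\epsilon$. Since $R^\star\ge1$, we also have $60\Delta/\epsilon^2\le\gamma R\le61\Delta/\epsilon^2$. The first two terms of \eqref{eq:upper} are thus at most $\epsilon^2/3$ and $0.3\epsilon^2$. This settles the case in which all orbits use mode 1.

Otherwise, $\zeta/(\Gamma\epsilon)\le\sigma^2/(K\epsilon^2)$, so $\zeta/(\Gamma\epsilon)$ is at most every $A_{m,\pi}$, and hence at most $A$. Both $LS\zeta$ and $LS\bar\nu$ are then at most $\epsilon/100$. The left side of the second condition in \eqref{eq:step} is at most $64\cdot61\,L^2S^2\zeta^2/\epsilon^2<1$. The last two terms of \eqref{eq:upper} sum to at most $0.024\epsilon^2$. \hfill$\square$

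\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The Losses}
A model is a pair $(\bx,\by)$, with $\bx\in\mathbb R^J$ and $\by=(u,v,\bw)\in\mathbb R\times\mathbb R\times\mathbb R^{KETR}$. It starts at zero. The gradient stays large until every $x_j$ has crossed the interval $[0,1]$, and a coordinate in this interval can move only while $\|\by\|<1$. Inter-orbit heterogeneity pushes $u$, intra-orbit heterogeneity pushes $v$, and noise pushes $\bw$.

Define the cutoff $\theta$ on $[0,\infty)$ by $\theta(s)=1-2s^2$ on $[0,\frac12]$, $\theta(s)=2(1-s)^2$ on $[\frac12,1]$, and $\theta(s)=0$ for $s\ge1$. Fix $Z\ge0$ and $\mu\in[0,\frac12]$. Define four functions whose derivatives interpolate the listed points linearly and are constant beyond them:
\begin{align*}
\varphi'&:\ (-1,-1),(0,0),(1,0),(2,-7),(4,-7),(5,0), &\varphi(0)&=0,\\
\rho'&:\ (-1,0),(0,-1),(2,-1),(3,0), &\rho(3)&=0,\\
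\psi'&:\ (0,0),(\tfrac14,7), &\psi(0)&=0,\\
\varphi_*'&:\ (1,0),(2,-\mu),(Z+2,-\mu),(Z+3,0), &\varphi_*(0)&=0.
\end{align*}
Then $\varphi\ge-21$, $0\le\rho\le3$, and $\varphi_*\ge-\mu(Z+1)$. Put
\[
\tau_j(\bx)=\Big(\sum_{i<j}\max\{4-x_i,0\}^2\Big)^{1/2},\qquad
\Phi(\bx)=\sum_{j=1}^J\rho(x_j)\,\theta(\tau_j(\bx)).
\]
The normalized global loss is
\[
f=\sum_{j=1}^J\varphi(x_j)+\varphi_*(x_J)+\theta(\|\by\|)\Phi(\bx)+\psi(|u|)+\psi(|v|)+\psi(\|\bw\|).
\]

To use the factor $\alpha$, the differences between orbits must vanish at stationary points. Let $P(0)=0$ and $P'(s)=\min\{\max\{s,0\},Z\}$. With $q=P(x_J-1)/Z$, set
\[
\Xi=P(Z/2+u-q)-P(Z/2-u-q),
\]
and set $\Xi=0$ if $Z=0$. Choose two lists $(a_m)$ and $(a'_k)$, each with sum zero and with absolute values in $[\frac12,1]$. Pairs $\pm1$, together with one triple $(1,-\frac12,-\frac12)$ for odd length, will do. The normalized satellite losses are
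\[
f_{m,k}=f+a_m\Xi+a'_k\hat\delta\,v,
\]
where $\hat\delta\ge0$ is fixed below, and the last term is omitted if $\hat\delta=0$.

\begin{lem}\label{lem:instance}
There is an absolute constant $\ell\ge16$ such that the following hold.
\begin{enumerate}
\item[(i)] Every $f_{m,k}$ is $\ell$-smooth, and $f(\bm0)-\inf f\le21J+4+\mu Z$.
\item[(ii)] We have $\partial_{x_j}f\le0$ and $|\partial_uf|,|\partial_vf|,\|\nabla_{\bw}f\|\le13$. The vector $\nabla_{\bw}f$ is a multiple of $\bw$. If $\|\by\|\ge1$, then $\partial_uf$ depends only on $u$.
\item[(iii)] If $x_j\in[0,1]$, then $\partial_{x_j}f_{m,k}\in[-1,0]$. This derivative is zero unless $\|\by\|<1$ and $x_i>3$ for all $i<j$.
\item[(iv)] If $\min_jx_j\le4$ or $\|\by\|\ge\frac12$, then $\|\nabla f\|\ge\frac12$.
\item[(v)] If $x_J\le1$, then $\nabla\Xi=\nabla(Zu)$. Everywhere $\|\nabla\Xi\|^2\le2Z^2$, and $\|\nabla f\|\ge\mu$ wherever $\nabla\Xi\ne\bm0$.
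\end{enumerate}
\end{lem}

\begin{proof}
(i) The radial function $\theta(\|\cdot\|)$ is $2$-Lipschitz and $4$-smooth in every dimension. So is $\theta(\tau_j)$, whose gradient is the radial gradient evaluated at the $1$-Lipschitz map $\bx\mapsto(\min\{x_i-4,0\})_{i<j}$. The $j$th summand of $\Phi$ and its gradient vanish outside the set
\[
\{\bx:\ x_j<3,\ x_i>3\text{ for all }i<j\}.
\]
These sets are pairwise disjoint. Hence $0\le\Phi\le3$, and $\nabla\Phi$ is bounded and Lipschitz with constants independent of $J$. The same follows for the gradient of $\theta(\|\by\|)\Phi$. The other terms of $f$ are separable or radial with bounded curvature. For $\Xi$, use $0\le P'\le Z$, $0\le P''\le1$, $0\le q'\le1$, and $0\le q''\le1/Z$. The bound on the gap follows from the ranges of $\varphi$, $\varphi_*$, and $\Phi$.

(ii), (iii) We have
\begin{equation}\label{eq:partial}
\partial_{x_j}f=\varphi'(x_j)+\mathbf 1_{\{j=J\}}\varphi_*'(x_j)
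+\theta(\|\by\|)\Big[\rho'(x_j)\theta(\tau_j)+\sum_{i>j}\rho(x_i)\,\partial_{x_j}\theta(\tau_i)\Big].
\end{equation}
Only the last sum can be positive. It lies in $[0,6]$ and vanishes unless $3<x_j<4$. Thus $\partial_{x_j}f\le0$ everywhere, and $\partial_{x_j}f\le-1$ if $x_j\in[2,4]$. For $x_j\in[0,1]$, formula \eqref{eq:partial} reduces to $-\theta(\|\by\|)\theta(\tau_j)$, and $\partial_{x_j}\Xi=0$. In each of $u,v,\bw$, the $\psi$-term contributes at most $7$ to the gradient. The product term contributes at most $6$, and nothing if $\|\by\|\ge1$. Both depend on $\bw$ only through its norm.

(iv) If $\|\by\|\ge\frac12$, one of $|u|,|v|,\|\bw\|$ is at least $\frac14$, and the gradient in that variable has norm at least $7-6$. The case of a coordinate in $[2,4]$ was covered above. In the remaining case, let $j$ be the first index with $x_j<2$. Then $\tau_j=0$ and $\theta(\|\by\|)\ge\frac12$. Since $\varphi'+\rho'\le-1$ on $(-\infty,2]$, formula \eqref{eq:partial} gives $\partial_{x_j}f\le-\frac12$.

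(v) The identity $P'(Z/2+u)+P'(Z/2-u)=Z$ gives the first claim. Together with $q\ge0$ and $0\le q'\le1$, it bounds both partial derivatives of $\Xi$ by $Z$. If $x_J\ge Z+2$ and $|u|<\frac12$, then $q\ge Z/2+1$, so $\nabla\Xi=\bm0$. At any other point, either (iv) applies, or $4<x_J<Z+2$ and $\partial_{x_J}f\le-\mu$.
\end{proof}

\subsection{Scaling and Noise}
Set
\[
F_{m,k}(\bz)=\frac{16\ell\epsilon^2}{L}\,f_{m,k}\Big(\frac{L\bz}{4\ell\epsilon}\Big).
\]
These losses are $L$-smooth, and $\nabla F_{m,k}=4\epsilon\nabla f_{m,k}$. Running the algorithm on them with rate $\eta$ is the same as running it on the $f_{m,k}$ with rate $h=L\eta/\ell$. We work in these normalized units and choose
\[
\hat\Delta=\frac{L\Delta}{16\ell\epsilon^2},\quad J=\Big\lfloor\frac{\hat\Delta}{50}\Big\rfloor,\quad
\hat\delta=\frac{\delta}{4\epsilon},\quad \hat\sigma^2=\frac{\sigma^2}{32\epsilon^2},\quad Z=\frac{\zeta}{10\sqrt\ell\,\epsilon}.
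\]
For small $c$, condition \eqref{eq:regime} ensures that $J\ge2$ and that
\begin{equation}\label{eq:large}
Z\ge78\qquad\text{or}\qquad\hat\sigma\ge26\sqrt{K_0ET}.
\end{equation}

Assumption~\ref{a4} holds because $|a'_k|\le1$. For Assumption~\ref{a5}, we distinguish two cases.
\begin{itemize}
\item If $\zeta^2\le2\beta$, take $\mu=0$. Then $2Z^2\le\beta/(16\epsilon^2)$, which gives \eqref{eq:omega}.
\item Otherwise, $\zeta^2\le2\min\{(\alpha-1)\epsilon^2,\sqrt{\alpha-1}L\Delta\}$. Take $\mu=Z\sqrt{2/(\alpha-1)}$. Then $\mu\le\frac12$ and $\mu Z\le\hat\Delta/2$. Lemma~\ref{lem:instance}(v) gives $\|\nabla\Xi\|^2\le(\alpha-1)\|\nabla f\|^2$, and hence \eqref{eq:omega}.
\end{itemize}
In both cases $21J+4+\mu Z\le\hat\Delta$, so Assumption~\ref{a1} holds.

The normalized variance may be as large as $2\hat\sigma^2$. We use two kinds of noise.

\emph{Additive noise.} Assign a separate coordinate of $\bw$ to each pair of a satellite and a step. At that step, add $\pm\hat\sigma$, with an independent fair sign, to this coordinate of the satellite's gradient. By Lemma~\ref{lem:instance}(ii), the coordinate is zero in all earlier models. This noise is always present.

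\emph{Erasure.} This is used only when $\hat\sigma^2\ge4K$. Let $p=1/\hat\sigma^2$, and let $\xi$ be a fresh Bernoulli$(p)$ variable for each satellite and step. Multiply $\partial_{x_j}f_{m,k}$ by $\xi/p$ for all $j$ with $x_j\in[0,1]$. By Lemma~\ref{lem:instance}(iii), at most one of these derivatives is nonzero, and its magnitude is at most one. Erasure is therefore unbiased with variance at most $\hat\sigma^2$.

\subsection{Counting the Useful Steps}
We follow the run only up to and including the first step that makes some $x_J$ nonzero. At every step considered, $\nabla\Xi=\nabla(Zu)$. Hence no step decreases any $x_j$, and $\bx\ge\bm0$ in all models.

Call a satellite \emph{open} at a step if its model has $\|\by\|<1$ at the start of that step. For $\sigma>0$, put
\[
\bar h=\frac{K}{\Gamma\hat\sigma^2}.
\]

\begin{lem}\label{lem:window}
Fix a global round and an orbit, and denote the orbit's successive rates by $h_n$. Suppose that some satellite of the orbit is open at some step, and let $n_1\le n_2$ be the first and last such steps. Then, on every sample path,
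\begin{equation}\label{eq:window}
W:=\sum_{n_1\le n<n_2}h_n\le\frac1{13}.
\end{equation}
If $\sigma>0$, there is an absolute constant $C_1$ such that each satellite of the orbit satisfies
\begin{equation}\label{eq:budget}
\Gamma\sum_{n:\ \text{the satellite is open}}\min\{h_n,\bar h\}\le\frac{C_1}{A}.
\end{equation}
\end{lem}

\begin{proof}
We use Lemma~\ref{lem:instance}(ii) throughout, and read division by zero as $+\infty$.

\emph{Motion of $u$.} Before step $n_1$, no satellite of the orbit is open, so they all have the same $u$. At step $n_1$, this common value has $|u|<1$. Each step changes $u$ by $-h_na_mZ$, up to an error of at most $13h_n$. Averaging does not increase the largest accumulated error. Since some satellite has $|u|<1$ at step $n_2$,
\begin{equation}\label{eq:u}
ZW/2\le2+13W .
\end{equation}

\emph{Motion of $\bw$.} Suppose that a satellite is open at step $n$. Let $n'<n$ be a step of the same global round with $\sum_{n'<l<n}h_l\le1/13$. We claim that
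\begin{equation}\label{eq:w}
\hat\sigma^2\sum_{n'\le l<n}\chi_lh_l^2\le4,
\end{equation}
where $\chi_l=1$ if $l$ and $n$ lie in the same intra-orbit round, and $\chi_l=1/K_0$ otherwise.

To see this, project the satellite's $\bw$ onto the coordinates assigned to its orbit at steps $n',\dots,n-1$. The models and exact gradients at step $n'$ have zero projection. The later exact gradients contribute a vector of norm at most $13\sum_{n'<l<n}h_l\le1$. The additive noises are orthogonal, and their contribution has squared norm equal to the left side of \eqref{eq:w}. Since $\|\bw\|<1$, the claim follows.

\emph{Proof of \eqref{eq:window}.} If $Z\ge78$, use \eqref{eq:u}. Otherwise, $\hat\sigma\ge26\sqrt{K_0ET}$ by \eqref{eq:large}. Suppose that $\sum_{n'\le l<n_2}h_l^2>4K_0/\hat\sigma^2$ for some $n'$, and take the largest such $n'$. The Cauchy--Schwarz inequality gives
\[
\sum_{n'<l<n_2}h_l\le2\sqrt{K_0ET}/\hat\sigma\le1/13,
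\]
so \eqref{eq:w} yields a contradiction. Thus no such $n'$ exists, and Cauchy--Schwarz gives $W\le1/13$.

\emph{Proof of \eqref{eq:budget}.} Inserting \eqref{eq:window} into \eqref{eq:u} and \eqref{eq:w} gives
\begin{equation}\label{eq:orbit}
W\le\frac6Z,\qquad\sum_{n_1\le n<n_2}h_n^2\le\frac{4K_0}{\hat\sigma^2}.
\end{equation}
Fix a satellite and an intra-orbit round in which it is open at least once. Let $n'\le n''$ be its first and last open steps there, and let $W'=\sum_{n'\le l<n''}h_l\le W$. The motion of $v$ gives $\hat\delta W'/2\le2+13W'\le3$. Combining this with \eqref{eq:w}, in which now $\chi_l=1$, we get
\begin{equation}\label{eq:block}
W'\le\min\{6/\hat\delta,\ 2\sqrt E/\hat\sigma\}.
\end{equation}

Divide the open steps of the satellite into three groups. The first contains at most the step $n_2$. The second contains the last open step of each intra-orbit round, other than $n_2$, and has at most $T$ members. The third contains the rest. Apply \eqref{eq:orbit} to the second and third groups, and \eqref{eq:block} to the third. The sum of $\min\{h_n,\bar h\}$ is then at most
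\[
\bar h+\min\Big\{T\bar h,\frac6Z,\frac{2\sqrt{K_0T}}{\hat\sigma}\Big\}
+\min\Big\{ET\bar h,\frac6Z,\frac{2\sqrt{K_0ET}}{\hat\sigma},\frac{6T}{\hat\delta},\frac{2T\sqrt E}{\hat\sigma}\Big\}.
\]
The minimum of $i$ positive numbers is at most $i$ divided by the sum of their reciprocals. After multiplication by $\Gamma$, the three terms are therefore $\mathcal O(1/A_{m,1})$, $\mathcal O(1/A_{m,2})$, and $\mathcal O(1/A_{m,3})$. All $\delta_m$ are equal, so $A=\min_\pi A_{m,\pi}$, and \eqref{eq:budget} follows.
\end{proof}

\subsection{Proof of the Theorem}
It suffices to show that, with probability at least $1/2$, all models have $x_J=0$. The same then holds on their span, and Lemma~\ref{lem:instance}(iv) gives $\|\nabla F\|\ge2\epsilon$ there.

\emph{Case 1: $A<128$.} Use additive noise only. Suppose that a global round starts with $x_j=\dots=x_J=0$. By Lemma~\ref{lem:instance}(iii) and \eqref{eq:window}, every satellite has $x_j\le1/13$ whenever it is open in this round. Hence $x_{j+1},\dots,x_J$ stay zero. By induction, $x_J$ stays zero for $J-1$ rounds. Finally, $J-1\ge cR^\star$ for small $c$.

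\emph{Case 2: $A\ge128$.} Now $\hat\sigma^2\ge4K$, so $\bar h\le1/4$ and $p=\Gamma\bar h/K$. Apply erasure in an orbit exactly at the steps where its rate exceeds $\bar h$.

Say that a satellite \emph{touches} $j$ at a step if $x_j\in[0,1]$ and $\partial_{x_j}f_{m,k}\ne0$. It is then open, and it touches no other index. Each touch adds a \emph{charge} to $j$, equal to $2\Gamma h/K$ if $h\le\bar h$ and to $\xi$ if $h>\bar h$. Given the past, the expected charge is at most $\frac{2\Gamma}K\min\{h,\bar h\}$. Summing \eqref{eq:budget} over satellites and rounds gives
\begin{equation}\label{eq:charge}
\Ex[\text{total charge}]\le2C_1R/A .
\end{equation}

We claim that if the total charge of $j$ is below one, then $x_j\le1$ in every model. Indeed, every touch of $j$ with $h>\bar h$ then has $\xi=0$ and does not move $x_j$. As long as $x_j\le1$ in all models, only touches with $h\le\bar h$ move it, each by at most $h$. Consequently, each global model has
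\[
x_j\le\frac\Gamma K\sum_{\text{touches of }j\text{ with }h\le\bar h}h<\frac12 .
\]
Within a round, the largest $x_j$ in an orbit grows by at most $W+\bar h\le\frac1{13}+\frac14$. The claim follows by induction over the steps.

The first step that makes $x_J$ nonzero must start from a model with $x_i>3$ for all $i<J$. By the claim, this requires a total charge of at least $J-1$. By \eqref{eq:charge} and Markov's inequality, its probability is at most $2C_1R/(A(J-1))$. This is at most $1/2$ when $R\le cR^\star$ and $c$ is small. \hfill$\square$

\section{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

Since $\alpha=1$, we have $\zeta^2=\beta$. Take $\mu=0$ and replace $\Xi$ by $Zu$. The assumptions still hold, and Lemma~\ref{lem:window} no longer needs the restriction $x_J=0$.

To make the additive noise i.i.d., let $\bw$ have $4(KETR)^2$ coordinates, and let each noise choose its coordinate uniformly at random. The probability that any coordinate is chosen twice is at most $1/4$. We follow the run up to and including the first step with a repetition. Lemma~\ref{lem:window} holds for these steps, since \eqref{eq:w} involves only earlier noises. If $A<128$, Case 1 above completes the proof.

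Let $A\ge128$, and apply erasure at \emph{every} step, so that the sampling is i.i.d. A touch moves $x_j$ by at most $h\xi/p$. Call a move of $x_j$ \emph{free} if it starts from $x_j>1$. By \eqref{eq:partial}, $|\partial_{x_j}f|\le8$, and this derivative vanishes for $x_j\ge5$. Since $h\le2/\ell\le1/8$, every nonzero free move ends below $6$.

Fix $j$, an orbit, and a global round that starts with $x_j\le1/2$. Let $U$ and $U'$ be the total lengths of the orbit's touching moves and free moves in this round, each divided by $K_0$. We claim that
\begin{equation}\label{eq:free}
U'\le600\,U .
\end{equation}

First, the orbit mean of $\min\{x_j,6\}$ lies in $[0,6]$ and never decreases. For averaging, this follows from concavity. Each free move increases the mean by its length divided by $K_0$. Hence $U'\le6$, which proves \eqref{eq:free} if $U\ge1/100$.

Now let $U<1/100$, and consider an intra-orbit round that starts with $x_j\le3/4$. A satellite makes a free move in it only after touching moves of total length at least $1/4$, and its free moves total at most $6$. Its free moves are therefore at most $24$ times its touching moves. By induction, every intra-orbit round starts with $x_j\le1/2+25U\le3/4$, and $U'\le24U$. This proves \eqref{eq:free}.

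Give each touch the charge $\xi\min\{1,1202h/\bar h\}$. If the total charge of $j$ is below one, then each of its charges equals $1202\xi h/\bar h$. By \eqref{eq:free} and induction over global rounds, all points $\bar\bz^{r,t}$ and $\bar\bz^R$ then have
\[
x_j\le\frac{601\Gamma}{K}\sum_{\text{touches of }j}\frac{h\xi}{p}=601\sum_{\text{touches of }j}\frac{h\xi}{\bar h}<\frac12 .
\]
The same holds for their convex combinations, so Lemma~\ref{lem:instance}(iv) applies to all of them.

Such an index $j$ exists whenever the total charge is below $J$. Given the past, the expected charge of a touch is at most $\frac{1202\Gamma}K\min\{h,\bar h\}$. By \eqref{eq:budget} and Markov's inequality, the total charge reaches $J$ with probability at most $1202C_1R/(AJ)$. This is at most $1/4$ for small $c$. Adding the probability of a repetition completes the proof. \hfill$\square$

\end{document}
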